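# Under-determined linear systems and the polynomial-time weak threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex $\ell_q$-optimization can find sparse solutions of Gaussian under-determined systems in regimes where $\ell_1$-optimization fails. Stojnic [1] quantified this gain and raised the question of realizing it in polynomial time. We locate the limit of polynomial time for the weak threshold, at every aspect ratio, under a standard hardness hypothesis. Let there be $\alpha n$ equations, $n$ unknowns and $\beta n$ nonzero entries, and let $M(\beta)$ be the minimax risk of denoising a $\beta$-sparse scalar. For $\alpha>M(\beta)$ we give, unconditionally, a polynomial-time decoder that recovers any given signal exactly and is stable under noise. For $\alpha<M(\beta)$ we prove that any such decoder would learn a Gaussian single-index model with two matched moments from linearly many samples. The known statistical-query and low-degree lower bounds for that task are polynomially larger. The reduction shows more generally that, under this hypothesis, no polynomial-time estimator in the Gaussian linear model beats Bayesian message passing with overwhelming probability. In particular, for small $q$, $\ell_q$-optimization is intractable on part of its own recovery region.

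**Index Terms:** under-determined linear systems; weak threshold; $\ell_q$-minimization; average-case reductions.

## 1 Introduction

We consider the system
$$y=Ax+se. \tag{1}$$
Here $A$ is an $m\times n$ matrix with independent $N(0,1/m)$ entries, $x$ has at most $k$ nonzero entries, $e$ is an independent standard Gaussian vector, and $s\ge0$. We work in the linear regime $m=\lfloor\alpha n\rfloor$, $k=\lfloor\beta n\rfloor$, with $0<\beta<\alpha<1$. An event has *overwhelming probability* if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

The weak threshold of [1] concerns an arbitrary signal fixed before $A$ is drawn. We use its noise-tolerant form.

**Definition.** A decoder $\hat x(A,y)$, possibly randomized, *achieves* $(\alpha,\beta)$ if there are $C,c>0$ such that for all large $n$, all $k$-sparse $x$ and all $s\ge0$,
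$$P\big(|\hat x-x|\le Cs\sqrt n\big)\ge1-e^{-cn}.$$

For $s=0$ this is exact recovery. Running times refer to real arithmetic, with Gaussian sampling, the usual matrix factorizations and fixed scalar functions available.

### 1.1 $\ell_1$-minimization

Minimizing $\|u\|_1$ subject to $Au=y$ succeeds at linear sparsity [2]. Its weak threshold was found geometrically in [3] and probabilistically in [4]. It is the curve $\alpha=M_1(\beta)$, where $M_1$ is the minimax risk of soft thresholding [5].

Donoho, Johnstone and Montanari [6] replaced soft thresholding by general denoisers in approximate message passing (AMP). For $X\sim\pi$ and an independent standard Gaussian $g$, put
$$\mathrm{mmse}_\pi(t)=E\,\mathrm{Var}(X\mid X+\sqrt t\,g),\qquad M(\beta)=\sup_{\pi\in\mathcal P_\beta}\mathrm{mmse}_\pi(1), \tag{2}$$
where $\mathcal P_\beta$ consists of the finitely supported laws with $\pi(\{0\})\ge1-\beta$. State evolution, in which $n\to\infty$ before the number of iterations grows, gives the curve $\alpha=M(\beta)$ for the best scalar denoiser [6]. Other improvements on $\ell_1$ use assumptions on the amplitudes [7] or partial knowledge of the support [8].

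### 1.2 $\ell_q$-minimization

For $0<q<1$, the program
$$\min\ \|u\|_q\quad\text{subject to}\quad Au=y \tag{3}$$
is not convex. Lower bounds on its thresholds are given in [1], assuming that it can be solved globally; see also [9] and the replica analysis in [10]. This leaves the question of how far beyond $\ell_1$ any efficient method can go.

### 1.3 Polynomial-time recovery

Our answer is the curve $\alpha=M(\beta)$. Theorem 1 achieves every pair with $\alpha>M(\beta)$ in polynomial time. Theorem 4 excludes every pair with $\alpha<M(\beta)$, under Hypothesis H of Section 3.1. The hypothesis says that a hidden direction invisible to first and second moments cannot be found efficiently from a linear number of samples. It mentions neither sparsity nor a threshold, so the constant $M(\beta)$ comes entirely from the reduction.

The main step is Theorem 3, on the optimality of Bayesian AMP among polynomial-time estimators. Such optimality was suggested by statistical physics [11] and conjectured in [12]. It has been proved among first-order methods [13, 14] and, for rank-one matrix estimation, among constant-degree polynomials [15]. Low-degree bounds for regression at sublinear sparsity appear in [16]. The reductions in [17–19] concern other designs or regimes. We know of no earlier reduction that reaches the sharp boundary for the i.i.d. Gaussian design at linear sparsity.

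Section 2 constructs the decoder. Section 3 gives the reduction and its consequences for (3). Section 4 records what remains open.

## 2 Polynomial-time weak threshold: lower bound

Fix $\alpha>M(\beta)$ in this section.

### 2.1 Lower bound preliminaries

For a standard Gaussian vector $\xi$, a fixed vector $\Delta$ and a Borel set $\mathcal E$, Cauchy–Schwarz applied to the likelihood ratio gives
$$P(\xi+\Delta\in\mathcal E)\le e^{|\Delta|^2/2}\,P(\xi\in\mathcal E)^{1/2}. \tag{4}$$

Both bounds use the following form of Gaussian conditioning [20, 21]; compare the Householder construction in [22].

**Lemma 1** (Revealing a matrix row by row). *Let $W$ be an $m\times N$ standard Gaussian matrix, and let $T+1<\min(m,N)$. Linearly independent vectors $v_0,\dots,v_T$ are chosen successively. Let $(p_j)$ and $(o_j)$ be the Gram–Schmidt orthonormalizations of $(v_j)$ and $(Wv_j)$. Let $\Pi_j$ project onto $\{p_0,\dots,p_j\}^\perp$, and put $R_j=W^\top o_j$.*

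*One can construct $\chi_j,g_j$ at step $j$ so that, if each $v_j$ is determined by $(\chi_i,g_i)_{i<j}$ and by data independent of $W$, then*
$$R_j=\chi_jp_j+\Pi_jg_j,\qquad W=O\,[R_0^\top;\dots;R_T^\top;\,W'\Pi_T]. \tag{5}$$
*Semicolons separate rows. Here $\chi_j$ is a chi variable with $m-j$ degrees of freedom, $g_j$ and $W'$ are standard Gaussian, and $O$ is Haar orthogonal with first columns $o_0,\dots,o_T$. These variables and the data are mutually independent.*

*Proof.* Suppose that before step $j$
$$W=\sum_{i<j}o_iR_i^\top+VZ\Pi_{j-1},$$
where the columns of $V$ are an orthonormal basis of $\{o_i:i<j\}^\perp$ and $Z$ is standard Gaussian, independent of the past. This holds for $j=0$ with $\Pi_{-1}=I$.

Then $o_j=VZp_j/\chi_j$ with $\chi_j=|Zp_j|$. The length of $Zp_j$, its uniform direction, and $Z\Pi_j$ are independent. Split $Z\Pi_j$ along that direction and its orthogonal complement. This gives a row $(\Pi_jg_j)^\top$ and a remainder of the same form as before, both independent of the direction. The unused components of $g_j$ are drawn afresh. Each $o_j$ is uniform given its predecessors and independent of the other variables, so a uniform completion of the frame gives $O$. ∎

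**Lemma 2** (A denoiser). *There are $M'<\alpha$, $\Lambda\ge1$ and a $\Lambda$-Lipschitz function $\eta$ with finitely many linear pieces for which the following holds. Put $\eta_\tau(r)=\tau\eta(r/\tau)$, acting entrywise, and $\eta_0(r)=r$. For every $k$-sparse $x$ and every $\tau\ge0$,*
$$E|\eta_\tau(x+\tau g)-x|^2\le M'\tau^2n.$$

*Proof.* For a Gaussian mean and a convex class of priors, the minimax average risk equals the supremum of the Bayes risks [23, Chapter 4]. Hence some $\eta^0$ has risk at most $M(\beta)+\epsilon$ on $\mathcal P_\beta$. Its pointwise risk is bounded, so $\eta^0(r)-r$ is bounded in $L^2$ uniformly over unit intervals.

Put $\tau_1^2=1+\epsilon^2$ and $\eta^1(r)=E\,\tau_1\eta^0((r+\epsilon g)/\tau_1)$. Then $\eta^1(r)-r$ and its derivative are bounded. By Jensen's inequality and the scale invariance of $\mathcal P_\beta$, the risk of $\eta^1$ on $\mathcal P_\beta$ is at most $\tau_1^2(M(\beta)+\epsilon)$.

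If $\mathcal R(\mu)$ is the pointwise risk of $\eta^1$, its worst risk on $\mathcal P_\beta$ is $(1-\beta)\mathcal R(0)+\beta\sup\mathcal R$. Also $\sup\mathcal R\ge1$, since the identity is minimax for an unrestricted mean. Multiply $\eta^1(r)-r$ by $(1-|r|/b)_+$. At each mean, the new estimator is within $O(1/b)$ in $L^2$ of a convex combination of $\eta^1$ and the identity, and at mean zero of $\eta^1$ itself. The worst risk therefore rises by $O(1/b)$.

Take $\epsilon$ small and $b$ large, and approximate uniformly by a piecewise linear function. The claim follows because the empirical law of $x/\tau$ belongs to $\mathcal P_\beta$. ∎

Let $\sigma_j(u)$ be the Euclidean distance from $u$ to the $j$-sparse vectors.

**Lemma 3** (A given fixed $x$). *Let $\beta'<\alpha<1$. There is $C$ such that, with overwhelming probability uniformly in the fixed vector $x$, we have $\|A\|\le C$, $|e|\le2\sqrt m$, and*
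$$|u-x|\le C\big(\sigma_{\lfloor\beta'n\rfloor}(u)+|A(u-x)|\big)\quad\text{for all }u. \tag{6}$$

*Proof.* The bounds $\|A\|\le C'$ and $|e|\le2\sqrt m$ are standard [24]. For a unit vector $v$, $P(|Av|\le t)\le(2t)^m$. Consider the at most $2^n$ subspaces spanned by $x$ and $\lfloor\beta'n\rfloor$ coordinate vectors, and take a $t$-net of each unit sphere. Some net point has $|Av|\le(C'+1)t$ with probability at most
$$2^n(3/t)^{\beta'n+1}\big(2(C'+1)t\big)^m.$$
This is exponentially small for a small constant $t$. Otherwise $|Av|\ge t|v|$ on all these subspaces. Apply this to $u'-x$, where $u'$ is the best sparse approximation of $u$. ∎

Thus the computable quantity $\Gamma(u)=\sigma_k(u)+|Au-y|$ satisfies, for some $C_1\ge1$,
$$|u-x|\le C_1(\Gamma(u)+s\sqrt m),\qquad\Gamma(u)\le C_1(|u-x|+s\sqrt m). \tag{7}$$

### 2.2 Lower bound computation

We first work at a single scale $\rho>0$. Given constants $T,\zeta,L'$, let $\mathcal A$ consist of the points of $(\zeta\rho/\sqrt T)\mathbb Z^T$ of norm at most $L'\rho$. The routine $\mathrm{LIST}(x_0,\rho)$ runs the following steps for every sequence $a^{(0)},\dots,a^{(T-1)}\in\mathcal A$, and returns all resulting vectors $x_T$.

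At step $j$, orthonormalize $y-Ax_j$ against the vectors $o_i$ found so far, and append the result unless it vanishes. With $a=a^{(j)}$, put
$$x_{j+1}=\eta_{|a|/\sqrt m}\Big(x_j+A^\top\sum_ia_io_i\Big), \tag{8}$$
summing over the available $o_i$. The length of the list does not depend on $n$.

**Lemma 4** (One scale). *There are $C_0$ and $c_0\in(0,1/2]$, depending only on $\alpha,\beta$, with the following property. For any $L\ge1$ and $\delta\in(0,1)$ one can choose $T,\zeta,L'$ so that, if $s\sqrt m\le\rho$ and $x_0$ is fixed with $|x_0-x|\le2L\rho$, the list contains a point within $\delta\rho+C_0s\sqrt m$ of $x$, except with probability $C_{L,\delta}e^{-c_0n}$.*

*Proof.* Choose $\epsilon>0$ with
$$\kappa:=\frac{\sqrt{M'}+\epsilon}{\sqrt{\alpha-\epsilon}}+2\Lambda\epsilon<1.$$
Use Lemma 1 with $W=[\sqrt mA,\ e]$ and $v_j=(x-x_j,\ s\sqrt m)$, so that $Wv_j=\sqrt m(y-Ax_j)$. A vector $v_j$ in the span of its predecessors produces no new row and is skipped.

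Follow the branch in which $a^{(j)}$ is the rounding to the grid of the coordinates of $v_j$ in the basis $(p_i)$. Then $|\sum_i a^{(j)}_ip_i-v_j|\le\zeta\rho$. Write $g_i^\circ$ for the first $n$ coordinates of $g_i$, and consider three events:

1. $|\chi_i/\sqrt m-1|\le\epsilon$ for all $i$.
2. $\sum_{l\le i}\langle g_i,p_l\rangle^2\le\epsilon^2m$, where the sum is over all pairs.
3. For every $a\in\mathcal A$, with $\tau=|a|/\sqrt m$,
$$\Big|\eta_\tau\Big(x+\sum_ia_ig_i^\circ/\sqrt m\Big)-x\Big|\le(\sqrt{M'}+\epsilon)\tau\sqrt n.$$

The inner products in the second event are independent standard Gaussians. The third event is controlled by Lemma 2, Gaussian concentration and a finite union bound. So all three hold except with probability $C_{L,\delta}e^{-c_0n}$, where $c_0$ depends only on $\epsilon,\Lambda,\alpha$.

By (5) and the first two events, the argument of the denoiser in (8) is within $2\epsilon|a|+\zeta\rho$ of $x+\sum_ia_ig_i^\circ/\sqrt m$. Hence
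$$|x_{j+1}-x|\le\kappa|a|+\Lambda\zeta\rho\le\kappa\big(|x_j-x|+s\sqrt m\big)+2\Lambda\zeta\rho.$$
Iterating,
$$|x_j-x|\le2L\kappa^j\rho+\frac{s\sqrt m+2\Lambda\zeta\rho}{1-\kappa}.$$
Take $\zeta=\delta(1-\kappa)/(4\Lambda)$ and $L'=2L+4/(1-\kappa)$. By induction the branch stays in $\mathcal A$. Choose $T$ with $2L\kappa^T\le\delta/2$, and put $C_0=1/(1-\kappa)$. ∎

Since $c_0$ does not depend on $L$, fresh noise can erase the dependence of a starting point on $A$. This lets us reuse the same matrix at every scale. Set $\delta=1/(2C_1(2+C_0))$ and choose $L$ with $9C_1^2/L^2\le c_0/2$.

**The decoder.** Start from $u=0$. Perform the following round $\lceil n\log^2n\rceil$ times, stopping if $\Gamma(u)=0$, and output $u$.

1. Let $\rho$ be the integer power of two with $\rho\le\Gamma(u)<2\rho$.
2. Compute the least-squares fit $u^\sharp$ supported on the $k$ largest entries of $u$ in absolute value.
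3. Draw a standard Gaussian $\xi$ and run $\mathrm{LIST}(u+L\rho\xi/\sqrt n,\rho)$.
4. Replace $u$ by a minimizer of $\Gamma$ among $u$, $u^\sharp$ and the list.

**Theorem 1** (Weak threshold: lower bound). *If $\alpha>M(\beta)$, this polynomial-time decoder achieves $(\alpha,\beta)$. Its running time bound does not depend on the magnitudes of the entries of $x$.*

*Proof.* Work on the event of Lemma 3. Call a round *active* if $s\sqrt m\le\delta\rho$. Since $\Gamma$ never increases, (7) proves the theorem once the decoder stops early or meets an inactive round. It suffices to show that there are $O(n\log n)$ active rounds. In each of them, $|u-x|\le3C_1\rho$.

Call a power of two $\rho$ *critical* if $\rho/n\le|x_i|\le6C_1\rho$ for some $i$. These form a deterministic set of size $O(n\log n)$.

Fix a round and a critical $\rho$ with $s\sqrt m\le\delta\rho$. From the starting point $x+L\rho\xi/\sqrt n$, the conclusion of Lemma 4 fails with probability $O(e^{-c_0n})$. Given $A,e$ and the earlier rounds, the actual starting point corresponds to a shift of $\xi$ of length at most $3C_1\sqrt n/L$. By (4) and Jensen's inequality, the probability that this round has scale $\rho$ and its list fails is
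$$O\big(e^{9C_1^2n/(2L^2)-c_0n/2}\big)=O(e^{-c_0n/4}).$$
Take a union bound over rounds and critical scales. By (7) and the choice of $\delta$, every active round at a critical scale then ends with $\Gamma\le\rho/2$. Each critical scale therefore occurs in at most one active round.

Now consider an active round at a noncritical scale. Let $\mu$ be the largest $|x_i|$ not exceeding $6C_1\rho$, so that $\mu<\rho/n$. Every index with $|x_i|>2|u-x|$ is selected in step 2. Thus
$$\Gamma(u^\sharp)\le C\sqrt n\,\mu+2s\sqrt m.$$
If the next round is active with scale $\rho'$, then $\rho'\le C\sqrt n\mu+2\delta\rho'$, and so $\rho'\le n\mu$ for large $n$. The number of indices with $|x_i|\ge\rho/n$ has then strictly increased. This can happen at most $k$ times. ∎

## 3 Polynomial-time weak threshold: upper bound

### 3.1 Upper bound preliminaries

Let $Z\sim N(0,1)$, and let $Y$ take finitely many values, with each $z\mapsto P(Y=c\mid Z=z)$ smooth and strictly positive. Call this channel *two-moment matched* if
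$$E[Z\mid Y]=0,\qquad E[Z^2\mid Y]=1.$$
In the associated single-index model, $\theta$ is uniform on the unit sphere of $\mathbb R^d$. A sample consists of $G_i\sim N(0,I_d)$ and the channel output $Y_i$ on input $\langle G_i,\theta\rangle$.

**Hypothesis H.** *For every two-moment matched channel and all constants $C,c>0$, no polynomial-time algorithm given $Cd$ samples outputs a unit vector $\hat\theta$ with $P(|\langle\hat\theta,\theta\rangle|\ge c)\to1$.*

These channels have generative exponent at least three in the sense of Damian, Pillaud-Vivien, Lee and Bruna [25]. Their statistical-query and low-degree lower bounds require $d^{3/2}$ samples, up to logarithmic factors. Hypothesis H asserts only that a linear number is insufficient.

We use two classical inequalities.

**Theorem 2** (Gordon [26], in the form of [27]). *Let $Z\in\mathbb R^{m\times n}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ be independent and standard Gaussian. For a compact set $\mathcal U$ and a continuous function $\psi$,*
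$$P\Big(\min_{v\in\mathcal U}\big[|Zv|-\psi(v)\big]<0\Big)\le2P\Big(\min_{v\in\mathcal U}\big[|g'||v|-\langle g,v\rangle-\psi(v)\big]\le0\Big).$$

If $\nu=N(0,H^{-1})$ with $H\succeq cI$, the logarithmic Sobolev and Talagrand inequalities [28] bound the quadratic Wasserstein distance by
$$W_2^2(\mu,\nu)\le c^{-2}\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu. \tag{9}$$

Now let $x$ have independent entries from a nondegenerate law $\pi$ of bounded support, and let $s>0$. Put
$$F(t)=s^2+\mathrm{mmse}_\pi(t)/\alpha.$$
This function is bounded and continuously differentiable on $(0,\infty)$, with [29]
$$F'(t)=\frac{E\big[\mathrm{Var}(X\mid X+\sqrt t\,g)^2\big]}{\alpha t^2}>0. \tag{10}$$
Let $t_*$ be its largest fixed point. Then $F'(t_*)\le1$, and we call $s$ *regular* if $F'(t_*)<1$. By Sard's theorem applied to $t-\mathrm{mmse}_\pi(t)/\alpha$, almost every $s$ is regular. If $s$ is regular, so is every slightly smaller $s_0$, and $t_*(s_0)\to t_*(s)$ as $s_0\uparrow s$.

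For $w\in\mathbb R^n$, let $\hat v$ be the unit vector along $(w,s\sqrt m)$. For an $m\times(n+1)$ standard Gaussian $W'$, define
$$B(w)=\text{the first $n$ columns of }W'(I-\hat v\hat v^\top)/\sqrt m.$$
Its rows are independent with law $N(0,\Sigma_w/m)$, where
$$\Sigma_w=I-\frac{ww^\top}{|w|^2+ms^2}.$$
This is a negatively spiked Wishart model, used for planting in [17, 18, 30]. On the event $\|W'\|\le3\sqrt n$,
$$\|B(w)-B(w')\|_F\le C_{\alpha,s}|w-w'|/\sqrt n. \tag{11}$$
Below, $o(\cdot)$ and $O(\cdot)$ bounds hold with probability tending to one as $n\to\infty$.

### 3.2 Upper bound computation

Fix a regular $s$. We first show that an instance of (1) consists of a few rows determined by scalar observations of $x$, together with a matrix $B(w)$ whose spike is the remaining error. At the fixed point this error is centered given the observations, but its entries have unequal variances. We then manufacture such a matrix from single-index samples.

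#### 3.2.1 What is left after message passing

Put $t_0=s^2+EX^2/\alpha$ and $t_{j+1}=F(t_j)$. This sequence decreases strictly to $t_*$. Let $\gamma_j=1/t_j$, $\gamma_{-1}=0$ and $b_j=\sqrt{\gamma_j-\gamma_{j-1}}$. With independent standard Gaussian $g_j\in\mathbb R^n$, define
$$r_j=x+t_j\sum_{i\le j}b_ig_i,\qquad x_0=0,\qquad x_{j+1}=E[x\mid r_j],$$
$$h_j=\frac{\gamma_j(r_j-x_j)-\gamma_{j-1}(r_{j-1}-x_{j-1})}{b_j\sqrt m}.$$
This is an orthogonalized form of Bayesian AMP; compare [14].

For $i\le j$, the noises in $r_i$ and $r_j$ have covariance $t_jI$. Hence the differences $(r_i-r_j)_{i<j}$ are independent of $(x,r_j)$, and $x_{j+1}=E[x\mid r_0,\dots,r_j]$.

Fix $T$, and let $P$ project onto the span of $x_1,\dots,x_T$. With $W'$ and a Haar matrix $O$ independent of everything else, put
$$A^\circ=O\,[h_0^\top;\dots;h_T^\top;\,B(x-x_T)(I-P)],\qquad y^\circ=\sqrt{mt_0}\;o_0. \tag{12}$$
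Here $B$ is cut to $m-T-1$ rows, and $o_0$ is the first column of $O$.

**Lemma 5.** *The pair (12) can be coupled with an instance $(A,y)$ of (1) having the same $x$, so that $\|A-A^\circ\|_F=o(1)$ and $|y-y^\circ|=o(\sqrt n)$.*

*Proof.* Apply Lemma 1 to $W=[\sqrt mA,e]$ and $v_j=(x-x_j,s\sqrt m)$. Identify the present $g_j$ with the first $n$ coordinates of the Gaussians in that lemma. The law of large numbers and the martingale property give
$$\langle v_i,v_j\rangle/m\to t_j\qquad(i\le j).$$
This limiting Gram matrix is nonsingular, and orthonormalization yields
$$p_j=\frac{\gamma_jv_j-\gamma_{j-1}v_{j-1}}{b_j\sqrt m}+o(1).$$
Moreover $\chi_j/\sqrt m\to1$, and applying $\Pi_j$ changes the $j$th Gaussian by $o(\sqrt n)$. Since $\gamma_jr_j-\gamma_{j-1}r_{j-1}=b_j^2x+b_jg_j$, the first $n$ coordinates of $R_j/\sqrt m$ equal $h_j+o(1)$.

The span of $v_0,\dots,v_T$ is that of $v_T$ and $(x_1,0),\dots,(x_T,0)$. The latter vectors have a nonsingular limiting Gram matrix and are asymptotically orthogonal to $v_T$. Therefore $\Pi_T=(I-\hat v_T\hat v_T^\top)(I-P)+o(1)$ in Frobenius norm, with $P$ extended by zero. Substitution in (5) gives the claim for $A$. Finally,
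$$y=Wv_0/\sqrt m=|v_0|\chi_0o_0/\sqrt m=y^\circ+o(\sqrt n).\qquad∎$$

#### 3.2.2 From equal to unequal variances

Partition the coordinates into a fixed number of classes $c$, of sizes $n_c$, with $n_c/n$ tending to positive limits. Let $S$ be diagonal, with value $\sigma_c>0$ on class $c$. Write $E\sigma^2$ and $E\sigma^4$ for the limiting averages, and assume
$$t:=s^2+\frac{E\sigma^2}{\alpha},\qquad K:=\frac{E\sigma^4}{\alpha t^2}<1. \tag{13}$$
Draw an auxiliary vector $w'\sim N(0,S^2)$ and a matrix $B'=B(w')$. Set
$$H=S^{-2}-t^{-1}I+s^{-2}B'^\top B'.$$
The first assertion below is related to the local convexity of the TAP free energy in [31].

**Lemma 6.** *For some $c_1>0$, $H\succeq c_1I$ with probability tending to one. There is a coupling with a standard Gaussian $\xi$, independent of $B'$, such that $|w'-H^{-1/2}\xi|=o(\sqrt n)$.*

*Proof.* For the first assertion, rescale $S,s,w'$ so that $t=1$. This leaves $B'$ unchanged. Condition on $w'$ and write $B'=Z\Sigma_{w'}^{1/2}/\sqrt m$. For a unit vector $u$, and $g$ as in Theorem 2, put
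$$J=u^\top S^{-2}u,\qquad a=\frac{\langle w',u\rangle}{\sqrt m},\qquad b=\frac{\langle g,u\rangle}{\sqrt m},\qquad\nu=|\Sigma_{w'}^{1/2}u|.$$
Uniformly in $u$, we have $a^2+\nu^2=1+o(1)$ and
$$\big(|g'|\nu-\langle g,\Sigma_{w'}^{1/2}u\rangle\big)/\sqrt m=\nu-b+o(1).$$

For small $\epsilon>0$, let $D=(S^{-2}-\epsilon I)^{-1}=S^2+\epsilon S^4+O(\epsilon^2)$. By the law of large numbers,
$$\begin{aligned}V&:=\frac{(aw'+\nu g)^\top D(aw'+\nu g)}m\\&=a^2\big(K+O(\epsilon)\big)+\nu^2\big(1-s^2+\epsilon K+O(\epsilon^2)\big)+o(1).\end{aligned}$$
Two applications of Cauchy–Schwarz give
$$\begin{aligned}a^2+\nu^2&=\langle aw'+\nu g,u\rangle/\sqrt m+\nu(\nu-b)\\&\le\sqrt{(J-\epsilon)V}+\nu(\nu-b)_+\\&\le\sqrt{J-\epsilon+(\nu-b)_+^2/s^2}\ \sqrt{V+\nu^2s^2}.\end{aligned}$$
Since $K<1$, we have $V+\nu^2s^2\le1+\epsilon K+O(\epsilon^2)+o(1)$. Consequently,
$$J+(\nu-b)_+^2/s^2\ge1+\epsilon(1-K)-O(\epsilon^2)-o(1)\ge1+2c_1$$
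for a suitable fixed $\epsilon$ and some $c_1>0$.

Apply Theorem 2 to $v=\Sigma_{w'}^{1/2}u$, over unit vectors $u$ with $J\le1+c_1$, taking $\psi=s\sqrt{m(1+c_1-J)}$. With probability tending to one, $J+|B'u|^2/s^2\ge1+c_1$ for all these $u$. For the other unit vectors this is automatic. Hence $H\succeq c_1I$.

Return to general $t$. The conditional density of $w'$ given $B'$ is proportional to
$$\Big(1+\frac{|w|^2}{ms^2}\Big)^{m/2}\exp\Big(-\frac{w^\top S^{-2}w}2-\frac{|B'w|^2}{2s^2}\Big).$$
Its logarithmic gradient is
$$-Hw+\Big(\frac m{ms^2+|w|^2}-\frac1t\Big)w.$$
At $w=w'$, the coefficient in parentheses is bounded and tends to zero in probability. The second term therefore has expected squared norm $o(n)$. Apply (9) conditionally on $B'$, on the event $H\succeq c_1I$. Off this event, draw $\xi$ independently. ∎

**Lemma 7** (Transferring a hidden vector). *Fix a unit vector $\theta\in\mathbb R^d$ and a vector $z\in\mathbb R^n$ whose class blocks satisfy $|z_c|^2/n_c\to1$. Let*
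$$G=z\theta^\top+Z(I-\theta\theta^\top),$$
*with $Z$ standard Gaussian and $d/n\to\omega$, where $\omega>0$ is sufficiently small. From $G$ and $S$ one can compute in polynomial time a matrix $\tilde B$ that can be coupled with $B(Sz)$ so that*
$$\|\tilde B-B(Sz)\|_F=O(\sqrt\omega).$$
*The implied constant does not depend on $\omega$.*

*Proof.* Generate $B'$ as above, aborting unless $H\succeq c_1I$. Draw an independent $n\times d$ standard Gaussian $\Xi$, and put $N=H^{-1/2}\Xi$. For each class form the polar factors
$$\hat G_c=G_c(G_c^\top G_c)^{-1/2},\qquad\hat N_c=N_c(N_c^\top N_c)^{-1/2}.$$
Choose $Q_c$ uniformly among the orthogonal matrices with $Q_c\hat N_c=\hat G_c$. Let $Q$ be block diagonal with these blocks, and output $\tilde B=B'Q^\top$.

The output uses $w'$ only through $B'$. For the analysis we may therefore couple $w'$ as in Lemma 6, with $\xi=\Xi\theta$, keeping $(w',B',\Xi)$ independent of $G$. Then $N\theta=w'+o(\sqrt n)$.

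Given $B'$, the quantity $|N_c\theta|^2$ concentrates around the trace of the $c$th diagonal block of $H^{-1}$. That trace is thus $n_c\sigma_c^2+o(n)$. Bernstein's inequality and a net of the sphere in $\mathbb R^d$ give
$$\|N_c^\top N_c-n_c\sigma_c^2I\|+\|G_c^\top G_c-n_cI\|=O(\sqrt\omega\,n).$$
Hence $z'=Q^\top z$ satisfies
$$z'_c=\hat N_c(G_c^\top G_c)^{1/2}\theta=w'_c/\sigma_c+O(\sqrt{\omega n}).$$

Let $U$ be block diagonal, with $U_c$ the planar rotation taking the direction of $w'_c$ to that of $z'_c$. Put $Q'=QU$. Then $\|Q'-Q\|_F=O(\sqrt\omega)$, and $Q'_c$ takes the direction of $w'_c$ to that of $z_c$.

Let $R$ be any block orthogonal matrix fixing $z$. Given $(w',B',\Xi)$, replacing $(G,Q)$ by $(RG,RQ)$ preserves the law and leaves $z'$ and $U$ unchanged. Such matrices $R$ act transitively on the block orthogonal matrices with the prescribed action on the directions $w'_c$. So $Q'$ is uniform on this set, which depends only on $w'$ and $z$. In particular, $Q'$ and $B'$ are independent given $w'$.

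It follows that, given $(w',Q')$, the matrix $B'Q'^\top$ has the law of $B(Q'w')$. Realize it in that form with a standard Gaussian $W'$. Since $Q'w'=Sz+o(\sqrt n)$ and $\|B'\|=O(1)$, (11) finishes the proof. ∎

#### 3.2.3 Building the instance

Fix an accuracy $\delta>0$. We choose, in order, a large $T$, a fine finite partition of $\mathbb R$ into intervals, and small constants $\varrho,\omega>0$.

For one coordinate $(X,r_T)$ of the construction in Section 3.2.1, let $Y$ be the cell containing $r_T$. Put $\bar X=E[X\mid Y]$ and $\sigma_Y^2=\mathrm{Var}(X\mid Y)>0$. As the partition is refined, martingale convergence and (10) give
$$E\sigma_Y^2\to\mathrm{mmse}_\pi(t_T),\qquad E\sigma_Y^4\to\alpha t_T^2F'(t_T).$$
Since $t_T\to t_*$ and $F'(t_*)<1$, condition (13) holds for large $T$ and fine partitions.

**The channel.** With an independent standard Gaussian $g$, set
$$Z_0=\sqrt{1-\varrho^2}\,(X-\bar X)/\sigma_Y+\varrho g.$$
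Given $Y$, this variable has mean zero and variance one. Let $f_c(z)$ be the joint density of $Z_0$ and the event $Y=c$. The first summand is bounded and $\varrho<1$, so $\sum_cf_c\le C_2\phi$ for some $C_2$, where $\phi$ is the standard Gaussian density.

On input $z$, let the channel output $c$ with probability $f_c(z)/(2C_2\phi(z))$, and otherwise an extra label $\star$. Given label $c$, its input has the law of $Z_0$ given $Y=c$. The two moment conditions therefore hold for these labels, and by subtraction for $\star$. The channel is smooth, strictly positive and two-moment matched.

**The instance.** Put $n=\lceil d/\omega\rceil$. From $\lceil4C_2n\rceil=O(d)$ samples, keep the first $n$ whose label is not $\star$. There are enough with probability tending to one. Let $G$ be the matrix of their covariates, and let $z=G\theta$.

The pairs $(z_i,Y_i)$ are independent copies of $(Z_0,Y)$. We can therefore adjoin unobserved vectors $x$ and $r_T$ with the joint law described above. The vector $\bar x=E[x\mid Y]$ and the matrix $S=\mathrm{diag}(\sigma_{Y_i})$ are known, and
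$$Sz=x-\bar x+O(\varrho\sqrt n), \tag{14}$$
with a constant depending only on $\pi$. Conditionally on $\theta,z,Y,x,r_T$, the matrix $G$ has the form required by Lemma 7. Compute $\tilde B$. The matrix $W'$ in that coupling is independent of the conditioning variables.

Next sample the independent Gaussian array $(r_j-r_T)_{j<T}$ and put
$$\tilde r_j=E[r_T\mid Y]+(r_j-r_T),\qquad j\le T.$$
Compute $\tilde h_j$ and $\tilde P$ from the $\tilde r_j$ by the formulas for $h_j$ and $P$. Draw $O$, and define $(\tilde A,\tilde y)$ by (12), using $\tilde h_j,\tilde P,\tilde B$.

There are three errors to control.

- By (11), replacing $B(x-x_T)$ by $B(x-x_{T+1})$ costs $O(\sqrt{t_T-t_{T+1}})$ in Frobenius norm, with a constant independent of $T$.
- For fixed $T$, the posterior means are Lipschitz and the limiting Gram matrix defining $P$ is nonsingular. Thus $|\bar x-x_{T+1}|/\sqrt n$, $|\tilde h_j-h_j|$ and $\|\tilde P-P\|_F$ become arbitrarily small as the partition is refined.
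- For a fixed partition, (11), (14) and Lemma 7 give $\|\tilde B-B(x-\bar x)\|_F=O(\varrho+\sqrt\omega)$.

By Lemma 5, the parameters can be chosen so that the computed instance is coupled with a genuine instance $(A,x,y)$ of (1), and with probability tending to one,
$$\|\tilde A-A\|_F\le\delta,\qquad|\tilde y-y|\le\delta\sqrt n, \tag{15}$$
$$|x-\bar x-SG\theta|\le\delta\sqrt n,\qquad|x-\bar x|^2\ge(\mathrm{mmse}_\pi(t_*)-\delta)n. \tag{16}$$
The last inequality holds because $Y$ is a function of $r_T$ and $t_T>t_*$. Also $\|SG\|=O(\sqrt n)$.

#### 3.2.4 Running the estimator

A little extra noise turns (15) into a comparison valid for arbitrary estimators. This gives the main result.

**Theorem 3** (Optimality of Bayesian AMP). *Let $x$ have independent entries from a nondegenerate law $\pi$ of bounded support, and let $s>0$ be regular. Suppose that for some $\varepsilon>0$ a polynomial-time estimator satisfies*
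$$|\hat x(A,y)-x|^2\le(\mathrm{mmse}_\pi(t_*)-\varepsilon)\,n \tag{17}$$
*with overwhelming probability. Then Hypothesis H is false.*

*Proof.* Let $e^{-cn}$ bound the failure probability. Choose a regular $s_0\in(0,s)$ with
$$\mathrm{mmse}_\pi(t_*(s_0))\ge\mathrm{mmse}_\pi(t_*(s))-\varepsilon/2.$$
Choose a small angle $\vartheta>0$ and $s_1>0$ with
$$s_0^2+s_1^2+\sin^2\vartheta\;EX^2/\alpha=s^2\cos^2\vartheta.$$
Carry out Section 3.2.3 at noise level $s_0$. With fresh copies $A',e'$ of $A,e$, give the estimator
$$\big(\cos\vartheta\,\tilde A+\sin\vartheta\,A',\ \ (\tilde y+s_1e')/\cos\vartheta\big). \tag{18}$$

For comparison, apply the same operation to the coupled genuine instance, after replacing its noise level by the number $s_0(x)$ defined by
$$s_0(x)^2+s_1^2+\sin^2\vartheta\,|x|^2/m=s^2\cos^2\vartheta.$$
This number exists with probability tending to one, and the replacement changes $y$ by $o(\sqrt n)$. Write $A^\sharp=\cos\vartheta\,A+\sin\vartheta\,A'$. Then $A=\cos\vartheta\,A^\sharp+\sin\vartheta\,A''$ for an independent copy $A''$. Given $x$, the comparison pair is therefore exactly an instance of (1) with matrix $A^\sharp$ and noise level $s$.

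On (15), the two pairs differ by a shift of the standard Gaussian vector $(\sqrt mA',e')$ of squared length at most
$$\delta^2\big(m\cot^2\vartheta+4n/s_1^2\big)\le C_3\delta^2n,$$
where $C_3$ does not depend on $\delta$. Condition on everything except $A',e'$, apply (4), and then use Jensen's inequality. On input (18), the bound (17) fails with probability at most
$$o(1)+e^{(C_3\delta^2-c)n/2}.$$
This tends to zero for small $\delta$.

Put $w=x-\bar x$ and $v=\hat x-\bar x$. For $\delta\le\varepsilon/4$, (16) and (17) give $|v-w|^2\le|w|^2-\varepsilon n/4$. Hence $\langle v,w\rangle\ge\varepsilon n/8$ and $|v|\le2|w|\le C_\pi\sqrt n$. Taking $\delta$ smaller if necessary,
$$\langle G^\top Sv,\theta\rangle\ge\varepsilon n/8-C_\pi\delta n\ge\varepsilon n/16,\qquad|G^\top Sv|=O(n).$$
The normalization of $G^\top Sv$ is computed in polynomial time from $O(d)$ samples and has constant correlation with $\theta$. ∎

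The error level in (17) is sharp. For every $\varepsilon>0$, a constant number of Bayesian AMP iterations attains $(\mathrm{mmse}_\pi(t_*)+\varepsilon)n$ with overwhelming probability [21, 32].

**Theorem 4** (Weak threshold: upper bound). *Under Hypothesis H, no polynomial-time decoder achieves a pair $(\alpha,\beta)$ with $\alpha<M(\beta)$.*

*Proof.* Choose $\pi\in\mathcal P_\beta$ with $\mathrm{mmse}_\pi(1)>\alpha$. The Bayes risk is concave in the prior, so we can mix in a little mass at zero and assume $\pi(\{0\})>1-\beta$. Then $x$ is $k$-sparse with overwhelming probability.

For every $s>0$ we have $F(1)>1$. Hence $t_*>1$ and $\mathrm{mmse}_\pi(t_*)>\alpha$. If a decoder achieves $(\alpha,\beta)$ with constant $C$, choose a regular $s$ with $C^2s^2<\alpha/2$. The decoder then satisfies (17) with $\varepsilon=\alpha/2$. ∎

### 3.3 Special cases

#### 3.3.1 $q=1$

For every $\beta\in(0,1)$,
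$$\beta<M(\beta)<M_1(\beta).$$
Thus the threshold lies strictly between the $\ell_1$ curve and the counting bound $\alpha=\beta$.

For the first inequality, the minimax theorem shows that $M(\beta)$ also bounds the Bayes risk of $(1-\beta)\delta_0+\beta N(0,v)$. Conditioning on whether $X=0$ shows that this risk equals
$$\frac{\beta v}{1+v}+E\Big[p(r)(1-p(r))\Big(\frac{vr}{1+v}\Big)^2\Big],\qquad p(r)=P(X\ne0\mid r).$$
On $[1,2]$, $p(r)$ is of order $v^{-1/2}$. The risk therefore exceeds $\beta$ for large $v$.

For the second, $M\le M_1$ by definition. The pointwise risk of soft thresholding increases strictly with the magnitude of the mean. If $M=M_1$, nearly least favorable priors must therefore send mass $\beta$ to infinity. Along such priors, hard thresholding at a large fixed level has limiting risk arbitrarily close to $\beta$. This contradicts $M(\beta)>\beta$.

#### 3.3.2 $q\to0$

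**Theorem 5.** *For every $\beta<\alpha$ there is $q_0>0$ such that (3) achieves $(\alpha,\beta)$ for all $0<q\le q_0$. If also $\alpha<M(\beta)$, then under Hypothesis H no polynomial-time algorithm solves (3) with overwhelming probability, uniformly over $k$-sparse $x$ and $s\ge0$.*

*Proof.* Let $\hat x$ solve (3), and put $\rho=|\hat x-x|/\sqrt n$. The point $x+sA^+e$ is feasible, where $A^+$ is the pseudoinverse. Since $|A^+e|\le C\sqrt n$ with overwhelming probability,
$$\|\hat x\|_q^q-\|x\|_q^q\le n(Cs)^q.$$

Use (6) with $\beta'=(\alpha+\beta)/2$. Either $\rho\le C's$, or $\hat x$ has at least $\beta'n$ entries of magnitude at least $c\rho$, where $c\in(0,1)$ does not depend on $q$. In the second case write $|u|^q=\min(|u|^q,1)+(|u|^q-1)_+$. The last term is $q$-Lipschitz. Applying this to $\hat x/\rho$ and $x/\rho$ gives
$$\|\hat x\|_q^q-\|x\|_q^q\ge n\rho^q(\beta'c^q-\beta-q).$$
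The bracket is positive for small $q$, so $\rho\le C_qs$. The second assertion follows from Theorem 4. ∎

#### 3.3.3 $q=\frac12$

This comparison is numerical and is not used in any proof. The computations in [6] give $M(0.10)\approx0.30$ and $M(0.15)\approx0.40$. As an infimum of affine functions, $M$ is concave, so $M(0.11)$ is at least about $0.32$. At $\beta=0.11$, $\ell_1$ needs $\alpha\approx0.35$, while Table 7 of [1] reports $\alpha=0.3071$ for $q=1/2$. On these figures, that point of the $\ell_{1/2}$ curve already lies beyond the polynomial-time threshold.

## 4 Conclusion

Under Hypothesis H, the weak threshold of stable polynomial-time recovery from Gaussian systems is $\alpha=M(\beta)$. Part of the gain of non-convex optimization over $\ell_1$ is available efficiently for every signal, and the part beyond this curve is not. The upper bound also applies to sectional and strong recovery, where we do not claim that it is sharp.

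The reduction uses both requirements in our definition: tolerance of a small constant noise level, and an exponentially small failure probability. Some noise is needed for a statement like Theorem 3, since lattice methods recover discrete signals from exact data [33]. We leave open whether the same curve limits decoders that handle only noiseless data, or that succeed only with probability $1-o(1)$.
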